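# On copositive minors of set-semidefinite cones and envelopes of quadrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_K$ be the cone of quadratic forms that are nonnegative on a closed convex cone $K\subseteq\mathbb R^n$ with nonempty interior. We prove an alternative for every smooth part of $\partial K$, with constants independent of dimension and degree. Either the cone of copositive $k\times k$ matrices is a limit of linear preimages of $C_K$, or that part is, locally on a dense set, an envelope of quadrics with $k^{O(1)}$ parameters. Hence, if $C_K$ is semidefinite representable, the number of parameters is bounded by an absolute constant. For pointed semialgebraic cones with smooth boundary we also prove a converse: few parameters yield an efficient membership test for $C_K$ in the real-number model, with constants depending on $K$.

*Key words and phrases.* Set-semidefinite cone; copositivity; Bishop-Phelps cone; spectrahedral shadow; slice rank.

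## 1. Introduction

Burer [7] turned mixed-binary quadratic programs over the orthant into linear programs over the completely positive cone. Eichfelder and Povh [10] extended this to any closed convex cone $K\subseteq\mathbb R^n$. All the difficulty then lies in cones of the form
$$C_K=\{A\in\mathcal S^n: p^\top Ap\ge0\text{ for all }p\in K\},\qquad C_K^*=\operatorname{conv}\{pp^\top:p\in K\}.$$
They noted the lack of separation results for general $K$, asked for membership tests, and proposed semidefinite relaxations for Bishop-Phelps (BP) cones.

Two examples mark the extremes. If $K$ is the Lorentz cone, the S-lemma describes $C_K$ by one matrix inequality [21]. If $K=\mathbb R^k_+$, we get the copositive cone $\mathcal{COP}_k$. Its membership problem is co-NP-complete [17], and for $k\ge5$ it is not a *spectrahedral shadow*, that is, a projection of the solution set of a linear matrix inequality [4]. We show that a smooth boundary either resembles the first example or reproduces the second.

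To a smooth part $Y$ of $\partial K$ we attach its *envelope number* $e(Y)$, the least codimension in which quadrics can touch $Y$. With an absolute constant $a$, the results are as follows.

(i) If $k\ge2$ and $e(Y)>k^a$, then $\mathcal{COP}_k$ is a limit of linear preimages of $C_K$ (Theorem 2.5).

(ii) If $C_K$ or $C_K^*$ is a spectrahedral shadow, then $e(Y)\le5^a$, whatever the dimension (Corollary 2.6).

(iii) Let $K$ be pointed and semialgebraic, with smooth boundary of envelope number $e$ and a description of degree $D$. Then membership in $C_K$ can be decided in $(nD)^{O((e+1)^4)}$ steps of a real-number algorithm with constants depending on $K$. If $e>k^a$, a fixed linear map reduces the clique problem on $k$ vertices to this membership problem (Theorem 3.4).

The main tool is Theorem 2.2. It extends the theorem of Maschke, Pick and Berwald, by which a nondegenerate hypersurface with vanishing cubic form is a quadric [20], to cubic forms of small slice rank.

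The closest nonrepresentability results concern the orthant [4], on which (ii) relies, and symmetric cones of rank at least five [19]. The closest algorithms, by Barvinok [1] and by Grigoriev and Pasechnik [13], treat sets defined through a few fixed quadratic forms. In (iii) the quadrics vary and may span $\mathcal S^n$. Approximation over general norm balls, a different question, is studied in [2].

Unless stated otherwise, $K\subseteq\mathbb R^n$ is a closed convex cone with nonempty interior and $n\ge3$. Smooth means $C^\infty$. We identify symmetric matrices with quadratic forms. The interior of $C_K$ consists of the forms that are positive on $K\setminus\{0\}$. We write $\mu(K)$ for the supremum, over $A\in\mathcal S^n$, of the number of connected components of $\{p\in K:p^\top Ap<0\}$.

**Definition 1.1.** A closed convex cone $C'$ is a *minor* of a closed convex cone $C$ if, for all compact sets $I\subseteq\operatorname{int}C'$ and $O$ with $O\cap C'=\varnothing$, there is a linear map $\mathcal A$ with
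$$\mathcal A(I)\subseteq\operatorname{int}C,\qquad \mathcal A(O)\cap C=\varnothing .$$
Thus the cones $\mathcal A^{-1}(C)$ approximate $C'$ arbitrarily well.

**Definition 1.2.** A *patch* is a nonempty relatively open subset $Y$ of $\partial K\setminus\{0\}$ that is a smooth hypersurface and is invariant under positive scaling. Its *envelope number* $e(Y)$ is the least $e$ such that the following holds for a dense set of points $p\in Y$. There are a matrix $A\in\mathcal S^n$ with $Ap\neq0$ and a submanifold $\Sigma\ni p$ of codimension at most $e$ in $Y$ such that $Ap'$ is normal to $Y$ at every $p'\in\Sigma$.

Since $p'$ is tangent to $Y$ at $p'$, the quadric defined by $A$ contains $\Sigma$ and touches $Y$ along it. Taking a ray for $\Sigma$ gives $e(Y)\le n-2$. The Lorentz cone has envelope number $0$.

We need two properties of minors.

**Lemma 1.3.** *Let $K$ be any closed convex cone, $V$ a subspace with $K\cap V\ne\{0\}$, and $P$ the orthogonal projection onto $V$.*

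(a) *Let $q$ range over a compact subset of $\operatorname{int}C_{K\cap V}$. For all large $t$, every form $q(Pp)+t|p-Pp|^2$ lies in $\operatorname{int}C_K$.*

(b) *The cone $C_{K\cap V}$ of forms on $V$ is a minor of $C_K$.*

*Proof.* (a) Otherwise there are $t_j\to\infty$, forms $q_j\to q$ and unit vectors $p_j\to p$ in $K$ giving nonpositive values. Then $p\in K\cap V$ and $q(p)\le0$, a contradiction.

(b) Fix a nonzero $v\in K\cap V$ and map $q$ to $q(Pp)+t\,q(v)|p-Pp|^2$. This map is linear and leaves the values on $V$ unchanged. On $I$ the number $q(v)$ has a positive lower bound, so (a) applies. ■

The next proof combines the factorization method of [11] with the rescaling of [6].

**Lemma 1.4.** *If $\mathcal{COP}_k$ is a minor of a spectrahedral shadow $C$, then it is a spectrahedral shadow.*

*Proof.* Let $C$ be described by a matrix inequality of order $d$. Let $\mathcal B$ and $\mathcal B^*$ be the sets of unit vectors in the interiors of $\mathcal{COP}_k$ and of its dual. Take finite sets $I\subseteq\mathcal B$ and $J\subseteq\mathcal B^*$. Let $O$ consist of the unit vectors $M$ with $\langle X,M\rangle\le0$ for some $X\in J$. Definition 1.1 gives a cone
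$$\mathcal A^{-1}(C)=\{M:\ \Pi(M,y)\succeq0\text{ for some }y\}$$
that contains $I$ and on which every $X\in J$ is nonnegative. Here $\Pi$ is affine and has order $d$.

Restrict $\Pi$ to the affine hull of its feasible set and to the joint range of its feasible values. It is then strictly feasible. By semidefinite duality, $\langle X,M\rangle=\langle V,\Pi(M,y)\rangle+v$ on the feasible set, for some $V\succeq0$ and $v\ge0$ depending on $X$. Hence
$$\langle X,M\rangle=\langle U_M,V_X\rangle\qquad(M\in I,\ X\in J)\tag{1}$$
with positive semidefinite matrices of order at most $d+1$.

Restrict these matrices to the sum of the ranges of the $U_M$. After a congruence, the identity maximizes the determinant on $\operatorname{conv}\{U_M\}$. First-order optimality gives $\operatorname{tr}U_M\le d+1$, and averaging (1) gives $\operatorname{tr}V_X\le1$. Pad the matrices with zeros to order $d+1$. By Tychonoff's theorem, (1) can then be satisfied on all of $\mathcal B\times\mathcal B^*$ with the same bounds.

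Taking limits and multiples, we obtain
$$\mathcal{COP}_k=\{M:\text{ some }U\succeq0\text{ satisfies }\langle X,M\rangle=\langle U,V_X\rangle\text{ for all }X\in\mathcal B^*\}.$$
The equations are linear in $(M,U)$, which proves the assertion. ■

## 2. Copositive minors and envelopes of quadrics

We identify a cubic form $c$ on $\mathbb R^m$ with its symmetric trilinear form, so that $c(w)=c(w,w,w)$. Its *slice rank* $\operatorname{srk}c$ is the least codimension of a subspace on which it vanishes. The condition $\operatorname{srk}c\le r$ is closed, because Grassmannians are compact.

Put $m=n-2$. A *chart* of a patch $Y$ consists of linear coordinates $(x_0,x,z)\in\mathbb R\times\mathbb R^m\times\mathbb R$ and a smooth function $f$ on an open set, with two properties. The points $(1,x,f(x))$ lie in $Y$, and near them $K\cap\{x_0=1\}$ is given by $z\ge f(x)$. Every point of $Y$ lies in a chart. We distinguish two cases according to the slice rank of $f'''$.

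### 2.1. Small slice rank

The following lemma is an instance of the argument of Bik, Draisma and Eggermont [3].

**Lemma 2.1.** *Let $\operatorname{srk}c\le r$ with $r\geq 1$, and let $s=2r+1$. For $u=(u_1,\dots,u_s)\in(\mathbb R^m)^s$ put*
$$N(c,u)=\{w: c(u_i,u_j,w)=0\text{ for all }i,j\}.$$
*If $u$ minimizes $\dim N(c,u)$, then $c$ vanishes on $N(c,u)$.*

*Proof.* The cubic $c_u(\alpha)=c(\sum_i\alpha_iu_i)$ is a sum of $r$ products of a linear and a quadratic form. These $2r$ forms in $s$ variables have a common nonzero complex root, so the discriminant of $c_u$ vanishes. Let $\Psi$ be a nonzero polynomial of least degree with $\Psi(c_u)=0$ for all $u$. By minimality, $d\Psi(c_u)\neq0$ for a dense set of $u$.

Take such a $u$, a vector $w\in N(c,u)$ and a linear form $\ell(\alpha)=\sum_i\ell_i\alpha_i$. Replacing $u_i$ by $u_i+t\ell_iw$ changes $c_u$ into
$$c_u+3t^2\ell^2\,c\Big(\sum_i\alpha_iu_i,w,w\Big)+t^3\ell^3c(w).$$
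The value of $\Psi$ at this cubic is zero, and its coefficient of $t^3$ is $c(w)\,d\Psi(c_u)[\ell^3]$. Cubes span the space of cubics, so $c(w)=0$. Finally, $N(c,u)$ depends continuously on $u$ on the open set where its dimension is minimal. ■

The next proof uses osculating spaces, in the spirit of [12], on the graph of the gradient.

**Theorem 2.2.** *Let $f$ be smooth on a nonempty open set $\Omega\subseteq\mathbb R^m$, with $\operatorname{srk}f'''\le r$ everywhere and $r\ge1$. Then there are a nonempty open set $\Omega'\subseteq\Omega$ and a submersion*
$$\varphi=(\varphi_1,\dots,\varphi_e):\Omega'\to\mathbb R^e,\qquad e\le288r^4,$$
*with the following properties.*

(a) *Each $\varphi_i$ is a derivative of $f$ of order at most three along constant vectors.*

(b) *For each fibre $\Sigma$ of $\varphi$ there is a polynomial $Q$ of degree at most two with $f=Q$ and $\nabla f=\nabla Q$ on $\Sigma$.*

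*Proof.* We replace $\Omega$ by smaller open sets several times.

*Step 1: a foliation on which $f'''$ vanishes.* Choose $x\in\Omega$ and $u$ jointly so as to minimize $\dim N(f'''(x),u)$. For this $u$ the dimension is constant near $x$. Among the functions $\partial_{u_i}\partial_{u_j}f$ we can therefore select $\psi_1,\dots,\psi_\kappa$ with independent differentials such that
$$N_x:=\bigcap_j\ker d\psi_j(x)=N(f'''(x),u).$$
Here $\kappa\le(2r+1)(r+1)\le6r^2$. By Lemma 2.1, $f'''(x)$ vanishes on $N_x$.

*Step 2: the osculating spaces are isotropic.* Put $\gamma(x)=(x,\nabla f(x))$, and equip $\mathbb R^{2m}$ with the symplectic form $\omega((v,\xi),(v',\xi'))=\xi^\top v'-\xi'^\top v$. For vector fields $V,W$ with values in $N$,
$$W\gamma=(W,f''W),\qquad VW\gamma=\big(D_VW,\ f''D_VW+f'''(V,W,\cdot)\big).\tag{2}$$
Let $P_x$ be spanned by the vectors $W\gamma$ at $x$. Let $S_x$ be spanned by $P_x$ and the vectors $VW\gamma$ at $x$.

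Use subscripts for derivatives in local coordinates on a fibre of $\psi$. By (2) and Step 1,
$$\omega(\gamma_i,\gamma_j)=0,\qquad\omega(\gamma_{ij},\gamma_k)=f'''(x_i,x_j,x_k)=0 .$$
Differentiating the second identity gives $\omega(\gamma_{ij},\gamma_{kl})=-\omega(\gamma_{ijl},\gamma_k)$. The left side is thus symmetric in $i,j,l$. It is also symmetric in $k,l$, and hence in all four indices. But it changes sign when the pairs $ij$ and $kl$ are exchanged, so it is zero.

Therefore $\omega$ vanishes on $S_x$, and $\dim S_x\le m$. Since $\dim P_x=m-\kappa$, we get $\dim S_x/P_x\le\kappa$.

*Step 3: these spaces are constant along a finer foliation.* Shrink $\Omega$ so that $\dim S_x$ is constant, and fix $\bar x\in\Omega$. We have $d\psi_j(D_VW)=-\psi_j''(V,W)$. By (2), the class of $VW\gamma$ modulo $P_x$ depends only on the values of $V$ and $W$ at $x$, and
$$\psi_j''(V,W)=0\text{ for all }j\ \text{ and }\ f'''(V,W,\cdot)=0\quad\Longrightarrow\quad VW\gamma\in P_x.\tag{3}$$

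Choose at most $\kappa$ pairs $v_i,w_i\in N_{\bar x}$ whose classes span $S_{\bar x}/P_{\bar x}$. Let $U$ be a subspace of dimension at most $2\kappa$ containing the $w_i$ and a complement of $N_{\bar x}$. Near $\bar x$ we have $U+N_x=\mathbb R^m$. Hence the $w_i$ extend to fields $W_i$ with values in $U\cap N_x$. Extend the $v_i$ to fields $V_i$ with values in $N_x$. Near $\bar x$, the space $S_x$ is spanned by $P_x$ and the vectors $V_iW_i\gamma$.

Consider the functions
$$\psi_j,\qquad\partial_b\psi_j,\qquad\partial_b\partial_{b'}f,\qquad\partial_bf,\tag{4}$$
where $b,b'$ run through a basis of $U$. There are at most $4\kappa^2+4\kappa\le288r^4$ of them. On a smaller open set $\Omega'$ they have constant rank, and some of them form a submersion $\varphi$ with connected fibres on which all the functions (4) are constant.

Let $Z$ be a vector field tangent to these fibres. Then $Z\in N$, and $\psi_j''(Z,W_i)=0$ because $W_i\in U$. The linear form $f'''(Z,W_i,\cdot)$ vanishes on $U$ by (4) and on $N$ by Step 1, so it is zero. By (3), $ZW_i\gamma$ is a section of $P$. Derivatives of sections of $P$ along $N$ lie in $S$, and $[Z,V_i]\in N$. Consequently
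$$ZV_iW_i\gamma=V_i(ZW_i\gamma)+[Z,V_i]W_i\gamma\in S .$$
Differentiation along $Z$ thus preserves the sections of $S$. So $S_x$ is one fixed subspace $S$ along each fibre $\Sigma$ of $\varphi$.

*Step 4: the quadratic polynomial.* For $x,x'\in\Sigma$, integration along a path gives $\gamma(x)-\gamma(x')\in S$. The functions $\partial_bf$ are constant on $\Sigma$, so this difference lies in
$$S'=\{(v,\xi)\in S:\xi\perp U\}.$$
If $(0,\xi)\in S'$, then isotropy gives $\xi\perp N_x$, and so $\xi=0$. Thus $S'$ is the graph of a linear map on a subspace of $\mathbb R^m$. By isotropy, this map extends to a symmetric matrix $H$.

It follows that $\nabla f(x)-Hx$ is constant on $\Sigma$. Hence $\nabla f=\nabla Q$ on $\Sigma$ for a polynomial $Q$ with Hessian $H$. As $\Sigma$ is connected, a suitable constant term gives $f=Q$ on $\Sigma$. ■

**Corollary 2.3.** *Let $Y$ be a patch.*

(a) *If $r\ge1$ and $\operatorname{srk}f'''\le r$ throughout every chart, then $e(Y)\le288r^4$.*

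(b) *In every chart, $\operatorname{srk}f'''\le e(Y)+1$.*

*Proof.* (a) Apply Theorem 2.2 to arbitrary open subsets of charts and homogenize $z-Q(x)$.

(b) By closedness it suffices to treat the points of Definition 1.2. Near such a point the quadric is a graph $z=f_A(x)$. Radial projection of $\Sigma$ yields a submanifold $\Sigma'\subseteq\mathbb R^m$ of codimension at most $e(Y)$ on which $h=f-f_A$ has zero gradient. Along a curve $x(t)$ in $\Sigma'$ we have $h''\dot x=0$. Differentiating and pairing with $\dot x$ gives $h'''(\dot x)=0$.

After an affine normalization, the quadric reads $z=G(x)+z\ell(x)+\beta z^2$, with $G$ quadratic and $\ell$ linear. The cubic term of $f_A$ is then $\ell G$, which has slice rank at most one. ■

### 2.2. Large slice rank

Forms of high rank are known to be universal in an algebraic sense [9, 15]. We need a real version with a polynomial bound that also controls a Euclidean structure. Its first step follows the idea behind Derksen's $G$-stable rank [8].

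**Lemma 2.4.** *There is an absolute integer $b$ with the following property. Let $d\ge2$, let $G\succeq0$ be a quadratic form on $\mathbb R^m$, and let $c$ be a cubic form that vanishes on $\ker G$ and has $\operatorname{srk}c>d^b$. Then for every cubic form $h_*$ on $\mathbb R^d$ there are a linear map $L:\mathbb R^d\to\mathbb R^m$ and $\beta>0$ with*
$$G(Lw)=|w|^2,\qquad c(Lw)=\beta h_*(w).$$

*Proof.* Let $J$ be a positive integer, to be fixed below, put $R=20J$, and suppose that $\operatorname{srk}c>R$. We write $\|\cdot\|$ for the Frobenius norm and $T_w$ for the matrix $T(w,\cdot,\cdot)$.

*Step 1: normalization.* Let $\varepsilon_0>0$ be the least norm of a restriction of $c$ to a subspace of codimension $R$. For an invertible contraction $g$ with singular values $\sigma_1\ge\dots\ge\sigma_m$,
$$\|c\circ g\|\ge\varepsilon_0\sigma_{m-R}^3\ge\varepsilon_0|\det g|^{3/R}.$$
Hence $\|c\circ g\|\,|\det g|^{-6/R}$ attains its minimum on the invertible contractions. Let $T=c\circ g$ for a minimizer $g$. For a unit vector $w$, replace $g$ by $g(I-tww^\top)$ and differentiate at $t=0^+$. This gives $\|T_w\|^2\le2\|T\|^2/R$. After multiplying $g$ by a scalar, we have $\|T_w\|\le|w|$ for all $w$ and $\|T\|^2\ge10J$.

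The inequality $\|T_w\|\le|w|$ survives contractions and restrictions. It also shows that restriction to a hyperplane lowers $\|T\|^2$ by at most $3$.

The form $G\circ g$ has rank greater than $R$, since $c$ vanishes on $\ker G$. Contract its leading $J+1$ eigendirections until their eigenvalues all equal the smallest among them. Then restrict to the orthogonal complement of the trace vector $\tau=\sum_iT(e_i,e_i,\cdot)$. If $\tau\ne0$, the new trace vector is the projection of $-T(\tau,\tau,\cdot)/|\tau|^2$, so it has length at most one. Keeping the names $T,G,\tau$ and dividing $G$ by a positive scalar, we arrive at
$$\|T_w\|\le|w|,\quad|\tau|\le1,\quad\alpha:=\|T\|^2\ge J,\quad G\preceq I,\quad\Gamma:=\operatorname{tr}G\ge J.$$

*Step 2: a random subspace.* Let $g_1,\dots,g_d$ be independent standard Gaussian vectors, and put
$$t_{ijk}=\alpha^{-1/2}T(g_i,g_j,g_k),\qquad y_{ij}=\alpha^{-1/2}T(g_i,g_j,\cdot).$$
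We use three Gaussian facts [5]: Wick's formula, the bound $\|F\|_{L^4}\le3\|F\|_{L^2}$ for polynomials of degree two, and the inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.

Wick's formula gives $\mathbb E\,t_{ijk}^2\le15$ and
$$\mathbb E\langle y_{ij},y_{kl}\rangle=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl}|\tau|^2/\alpha .$$
The $L^4$ bound, applied to each coordinate, gives $\mathbb E|y_{ij}|^4=O(1)$. The matrix $B=\sum_iT_{e_i}^2$ satisfies $B\preceq I$ and $\operatorname{tr}B=\alpha$. Therefore
$$\mathbb E\|T_{g_i}\|_{\rm op}^4\le\mathbb E\operatorname{tr}T_{g_i}^4\le3\operatorname{tr}B^2\le3\alpha .$$
The gradient of $\langle y_{ij},y_{kl}\rangle$ consists of four terms of the type $\alpha^{-1/2}T_{g_j}y_{kl}$. By the Cauchy-Schwarz inequality, the variance of $\langle y_{ij},y_{kl}\rangle$ is $O(\alpha^{-1/2})$. Finally, $G(g_i,g_j)/\Gamma$ has mean $\delta_{ij}$ and variance at most $2/\Gamma$.

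Write $X\lesssim X'$ for $X\le d^{O(1)}X'$. By Markov's inequality and a union bound, there is an outcome with $|t_{ijk}|\lesssim1$ and $|y_{ij}|\lesssim1$ for which each of the quantities
$$\alpha^{-1/2}\|T_{g_i}\|_{\rm op},\qquad|\langle y_{ij},y_{kl}\rangle-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}|,\qquad|G(g_i,g_j)/\Gamma-\delta_{ij}|$$
is $\lesssim J^{-1/4}$. We fix this outcome.

*Step 3: correction.* For a symmetric tensor $h$ on $\mathbb R^d$ with $\|h\|\le1$, define
$$v_i=\tfrac16\sum_{j,k}(h_{ijk}-t_{ijk})y_{jk},\qquad L_he_i=g_i+v_i .$$
Then $|v_i|\lesssim1$. Up to errors $\lesssim J^{-1/4}$, the entries of $\alpha^{-1/2}T\circ L_h$ are
$$t_{ijk}+\langle v_i,y_{jk}\rangle+\langle v_j,y_{ik}\rangle+\langle v_k,y_{ij}\rangle,$$
and each of the three inner products equals $(h_{ijk}-t_{ijk})/3$. Likewise, the matrix $E_h=(G\circ L_h)/\Gamma$ is the identity up to such an error.

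Choose $J$ as a sufficiently large fixed power of $d$. Then the continuous map
$$\Theta(h)=\alpha^{-1/2}\,T\circ(L_hE_h^{-1/2})$$
satisfies $\|\Theta(h)-h\|\le\frac12$ on the unit ball. We may assume $\|h_*\|\le\frac12$. By Brouwer's theorem, $h\mapsto h_*+h-\Theta(h)$ has a fixed point, and there $\Theta(h)=h_*$. Also $G\circ(L_hE_h^{-1/2})=\Gamma I$. Composing with the maps of Step 1 and rescaling gives $L$. ■

### 2.3. The alternative

The cubic form in the next proof is a variant of the one used by Nesterov [18].

**Theorem 2.5.** *There is an absolute constant $a$ such that the following holds for every patch $Y$ of every cone $K$ and every integer $k\ge2$. If $e(Y)>k^a$, then $\mathcal{COP}_k$ is a minor of $C_K$, and $\mu(K)\ge2^k$.*

*Proof.* Put $a=12b+9$ and $d=k+k^2\le k^3$. By Corollary 2.3(a), some chart contains a point with $\operatorname{srk}f'''>k^{3b}\ge d^b$. After a linear change of coordinates, this point is $x=0$ and
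$$f(x)=G(x)+c(x)+O(|x|^4).$$
By convexity, $f\geq0$ near $0$ and $K\subseteq\{z\ge0\}$. In particular $G\succeq0$, and $c$ vanishes on $\ker G$.

Write $w=(v,W)\in\mathbb R^k\times\mathbb R^{k\times k}$ and $h(w)=v^\top Wv$. Since $h(w)\le\|W\||v|^2$, the maximum of $h$ on the unit ball is $h_0=2/(3\sqrt3)$. The set of maximizers is
$$Z=\{(v,W):|v|^2=\tfrac23,\ W=\tfrac{\sqrt3}2vv^\top\}.$$
The linear map $\pi(w)=\operatorname{diag}W$ sends $Z$ onto a base of the cone $\mathbb R^k_+$. Lemma 2.4 provides $L$ and $\beta>0$ with
$$f(Lw)=|w|^2-\beta h(w)+O(|w|^4).$$

For small $\delta>0$ put
$$V_\delta=\{(x_0,\delta Lw,\delta^2x_0)\},\qquad B_\delta=\{w:(1,\delta Lw,\delta^2)\in K\}.$$
Within the ball $|w|\le2$, the convex set $B_\delta$ is given by
$$\sigma_\delta(w):=1-\delta^{-2}f(\delta Lw)=1-|w|^2+\delta\beta h(w)+O(\delta^2)\ge0 .$$
It contains $0$ and misses the sphere $|w|=2$. Hence $|w|\le1+O(\delta)$ on $B_\delta$, and $K\cap V_\delta$ is the cone over the compact set $B_\delta$.

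Consider the quadratic polynomial $R_\delta(w)=h_0+(1-|w|^2)/(\delta\beta)$. On $B_\delta$,
$$R_\delta=h_0-h+\frac{\sigma_\delta}{\delta\beta}+O(\delta).$$
As $\delta\to0$, this has three consequences.

1. $R_\delta\ge-O(\delta)$ on $B_\delta$.
2. If $w_\delta\in B_\delta$ and $R_\delta(w_\delta)\to0$, then all limit points of $w_\delta$ lie in $Z$.
3. Every $w\in Z$ is a limit of points $w_\delta\in B_\delta$ with $R_\delta(w_\delta)=O(\delta)$. To see this, take $w_\delta=(1+O(\delta))w$ with $\sigma_\delta(w_\delta)=0$.

For $M\in\mathcal S^k$ define
$$\mathcal A_\delta(M)(w)=\pi(w)^\top M\pi(w)+\delta^{-1/2}(\operatorname{tr}M)\,R_\delta(w).$$
After homogenization, this is a quadratic form on $V_\delta$ that depends linearly on $M$. Let $I$ and $O$ be as in Definition 1.1 for $C'=\mathcal{COP}_k$.

Suppose that $\mathcal A_\delta(M_\delta)(w_\delta)\le0$ with $M_\delta\in I$ and $w_\delta\in B_\delta$, along a sequence $\delta\to0$. The trace has a positive lower bound on $I$, so $R_\delta(w_\delta)\to0$. By 1 and 2, a subsequence yields $M\in I$ and $w\in Z$ with $\pi(w)^\top M\pi(w)\le0$. This is impossible.

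Suppose next that $\mathcal A_\delta(M_\delta)\ge0$ on $B_\delta$ with $M_\delta\in O$, along a sequence $\delta\to0$. By 3, every limit point of $M_\delta$ is copositive, which is also impossible.

So for small $\delta$, the map $\mathcal A_\delta$ sends $I$ into the interior of $C_{K\cap V_\delta}$ and $O$ into its complement. Composing with a map from Lemma 1.3(b) proves the first assertion.

For the second assertion, let $M$ be the matrix of the form $|u|^2-(\sum_iu_i)^2/(k-\frac12)$. It has positive trace and is negative at $(1,\dots,1)$. It is positive at every nonzero vector with a zero coordinate. By the arguments above, for small $\delta$ the polynomial $\mathcal A_\delta(M)$ is positive on each set $B_\delta\cap\{v_i=0\}$, and it is negative at points of $B_\delta$ realizing all $2^k$ sign patterns of $v$.

Extend the coordinates $v_i$ linearly from $V_\delta$ to $\mathbb R^n$. Lemma 1.3(a), applied to the cones $K\cap\{v_i=0\}$, extends $\mathcal A_\delta(M)$ to a form that is nonnegative on all these cones. Its negative set in $K$ has a component for each sign pattern. ■

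**Corollary 2.6.** *Suppose that $C_K$ or $C_K^*$ is a spectrahedral shadow. Then the patches of $K$ cover a dense subset of $\partial K$, and each of them has envelope number at most $5^a$.*

*Proof.* A closed convex cone is a spectrahedral shadow if and only if its dual is. We may assume $K\ne\mathbb R^n$. If $\lambda$ lies in the relative interior of $K^*$, then
$$K=\{p:pp^\top\in C_K^*,\ \lambda^\top p\ge0\}.$$
So $K$ is semialgebraic, and its boundary is smooth on a dense open subset. If $e(Y)>5^a$ for some patch, then Theorem 2.5 and Lemma 1.4 make $\mathcal{COP}_5$ a spectrahedral shadow. This contradicts [4]. ■

## 3. Optimization over smooth cones and Bishop-Phelps cones

We now prove that a small envelope number makes the membership problem easy, provided that the whole boundary is smooth.

**Definition 3.1.** A pointed semialgebraic cone $K$ is *smooth* if $\partial K\setminus\{0\}$ is a patch. We then write $e(K)$ for its envelope number. A *description of degree $D$* defines $K\setminus\{0\}$ by a Boolean combination of sign conditions on nonconstant forms whose degrees add up to $D$.

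**Example 3.2.** Let $\|\cdot\|$ be a semialgebraic norm that is smooth away from $0$, and let $\phi$ be a linear functional of dual norm greater than one. Then the BP cone $K_\phi=\{p:\|p\|\le\phi(p)\}$ is smooth.

(a) If $\|p\|^j$ is a form of degree $j$, then $\phi\ge0$, $\phi^j-\|p\|^j\ge0$ is a description of degree $j+1$.

(b) Let $\|p\|^2=\max_{|\theta|\le1}p^\top A(\theta)p$ with $A(\theta)=(2-\theta^2)I+\varepsilon P(\theta)$. Here $P$ is any polynomial with values in $\mathcal S^n$, and $\varepsilon>0$ is small. The maximizer $\theta(p)$ is unique and smooth in $p$. Where it is constant, the normal $(A(\theta)-\phi\phi^\top)p$ of $\partial K_\phi$ is linear in $p$. So $e(K_\phi)\le1$, although the matrices $A(\theta)$ may span $\mathcal S^n$.

### 3.1. A membership test

Let $K$ be smooth, with a description of degree $D$. Choose coordinates such that $B=K\cap\{x_0=1\}\subseteq\mathbb R^{m+1}$ is a compact base of $K$. Quadratic forms on $\mathbb R^n$ correspond to polynomials $q$ of degree at most two on $\mathbb R^{m+1}$.

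**Proposition 3.3.** *There are an integer $\nu=O((e(K)+1)^4)$, a nonzero polynomial $\Delta(q)$ and a rational map $\Xi(q,t)$ of degree $O(nD)$, where $t\in\mathbb C^\nu$, with the following property. If $\Delta(q)\ne0$, then every critical point of $q|_{\partial B}$ is nondegenerate and equals $\Xi(q,t)$ for some $t$.*

*Proof.* A smooth semialgebraic manifold is analytic, and $\partial B$ is connected. Its complex Zariski closure is therefore an irreducible hypersurface $\{F=0\}$, with $F$ irreducible of degree at most $D$. Every nonempty open subset of $\partial B$ is Zariski dense in this hypersurface.

Choose a chart $z=f(x)$ with $F_z\ne0$. By Corollary 2.3(b) and Theorem 2.2, we obtain a submersion $\varphi$ with $e'\le288(e(K)+1)^4$ components. Let $E\subseteq\mathbb R^m$ be an affine subspace of dimension $e'$ that meets one fibre transversally. It then meets all nearby fibres.

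Let $\theta\in E$ and $x$ lie in the same fibre $\Sigma$, and let $H$ be the Hessian of the corresponding polynomial $Q$. The symmetric matrix $H-f''(\theta)$ annihilates the tangent space of $\Sigma$ at $\theta$. Its range is thus contained in the span of the vectors $\nabla\varphi_i(\theta)$. Hence, for some $\eta\in\mathbb R^{e'}$,
$$\nabla f(x)=\nabla f(\theta)+f''(\theta)(x-\theta)+\sum_i\eta_i\nabla\varphi_i(\theta).\tag{5}$$

By implicit differentiation, the derivatives of $f$ up to order four are rational functions of the point of the graph. They have degree $O(D)$, and their denominators are powers of $F_z$. We can therefore read (5) as a rational relation between $p=(x,z)$, a point $\hat\theta=(\theta,\zeta)\in E_{\mathbb C}\times\mathbb C$, and $\eta\in\mathbb C^{e'}$.

The set of points $p$ for which (5) has a complex solution is constructible, and it contains an open subset of $\partial B$. So it contains every $p\in\partial B$ outside a semialgebraic set of dimension less than $m$. We include the points with $F_z=0$ in this exceptional set. For the other points we select a solution semialgebraically.

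Let a nonexceptional point $p$ be critical for $q$, and put $\lambda=q_z(p)$. Then $\nabla_xq(x,z)+\lambda\nabla f(p)=0$. Substituting (5) gives a linear system for $x$ with matrix
$$q_{xx}+\lambda f''(\hat\theta).\tag{6}$$
If this matrix is invertible, Cramer's rule expresses $p$ as a rational function $\Xi$ of $q$ and $t=(\hat\theta,\eta,z,\lambda)$. The degree is $O(nD)$, and $\nu=2e'+3$.

The pairs $(q,p)$ with $p$ critical form a vector bundle over $\partial B$. Its total dimension equals the dimension of the space of polynomials $q$. Call a pair bad if $p$ is exceptional or degenerate, or if (6) is singular.

Fix a nonexceptional $p=(\bar x,\bar z)$. Adding $s|x-\bar x|^2$ to $q$ keeps $p$ critical. It adds $2sI$ both to (6) and to the Hessian of $q|_{\partial B}$. So the bad pairs form a proper algebraic subset of the fibre over $p$. Altogether they form a semialgebraic set of smaller dimension than the bundle, and their polynomials $q$ lie in a hypersurface $\{\Delta=0\}$. ■

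In the next theorem, an algorithm may store real constants that depend on $K$. A *step* is an arithmetic operation, a comparison, or an evaluation of one of the forms or of the Boolean function in the description. The constant implied by $O$ is absolute.

**Theorem 3.4.** *Let $K$ be a smooth cone with a description of degree $D$, and let $e=e(K)$.*

(a) *We have $\mu(K)\le(nD)^{O((e+1)^4)}$. There is an algorithm that decides, for every $A\in\mathcal S^n$, whether $A\in C_K$, in $(nD)^{O((e+1)^4)}$ steps.*

(b) *If $k\ge2$ and $e>k^a$, then $\mu(K)\ge2^k$. Moreover, there is a linear map $\mathcal A:\mathcal S^k\to\mathcal S^n$ such that, for $1\le j\le k$, a graph on $k$ vertices with adjacency matrix $M$ has a clique of size $j$ if and only if*
$$\mathcal A\big((j-\tfrac12)(\mathbf 1\mathbf 1^\top-M)-\mathbf 1\mathbf 1^\top\big)\notin C_K .$$

*Proof.* (a) Suppose that a component of $\{p\in B:q(p)<0\}$ misses $\partial B$. Then $q$ has an interior local minimum, so it is convex and there is only one component. In this case $q$ is even strictly convex, since otherwise a line of minimizers would reach $\partial B$.

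For the bound on $\mu(K)$ it therefore suffices to count the components of $\{q<0\}\cap\partial B$. Each of them contains a local minimizer on $\partial B$ of every sufficiently small perturbation $\tilde q$ of $q$. Choose $\tilde q$ with $\Delta(\tilde q)\ne0$.

Substitute $p=\Xi(\tilde q,t)$ into $F(p)=0$ and $\nabla\tilde q\wedge\nabla F=0$, and clear denominators. The resulting equations in $t\in\mathbb C^\nu$ have degree $O(nD^2)$. By the Bézout inequality [14], their solution set has at most $O(nD^2)^\nu$ irreducible components.

The critical points with $F_z\ne0$ are nondegenerate, hence isolated among the complex solutions $p$. By the proof of Proposition 3.3, all critical points on $\partial B$ are of this kind. If an irreducible component contains a parameter $t$ of one of them, then $\Xi$ is constant on that component wherever it is defined. This proves the bound on $\mu(K)$.

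The algorithm first tests whether $q$ is strictly convex, with its minimizer in $B$ and a negative minimum. If so, then $A\notin C_K$. Otherwise, by the first paragraph, $A\notin C_K$ if and only if $q$ is negative somewhere on $\partial B$.

Store a polynomial $q_0$ at which the leading homogeneous part of $\Delta$ is nonzero. For every $q$, we have $\Delta(q+\varepsilon q_0)\ne0$ for all but finitely many $\varepsilon$. Apply Proposition 3.3 to a minimizer of $q+\varepsilon q_0$ on $\partial B$, with $\varepsilon$ small. We find that $A\notin C_K$ if and only if there are $\varepsilon\in\mathbb R$ and $t\in\mathbb C^\nu$ such that
$$p=\operatorname{Re}\Xi(q+\varepsilon q_0,t)\ \text{ is defined},\qquad p\in B,\qquad q(p)<0 .$$

After clearing denominators, this is an existential sentence in $2\nu+1$ real variables. It involves $O(D)$ polynomials of degree $(nD)^{O(1)}$. Store the restrictions to $E_{\mathbb C}\times\mathbb C$ of the rational functions on the right side of (5). The coefficients of the sentence can then be computed by interpolation in $(nD)^{O(\nu)}$ steps. Renegar's algorithm [22] decides an existential sentence in $l$ variables with $s$ polynomials of degree at most $\delta$ in $(s\delta)^{O(l)}$ steps. This gives the stated bound.

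(b) Let the graph have clique number $\omega$. By the theorem of Motzkin and Straus [16], the minimum on the standard simplex of the form inside $\mathcal A(\cdot)$ is $(j-\frac12)/\omega-1$. The matrix is thus strictly copositive if $\omega<j$, and not copositive otherwise. There are finitely many such matrices. Use them as the sets $I$ and $O$ in Definition 1.1 and apply Theorem 2.5. ■

In particular, consider a sequence of smooth cones with $D\le n^{O(1)}$. Then $\mu(K)$ is quasi-polynomial in $n$ if and only if $e(K)\le(\log n)^{O(1)}$. Likewise, $\mu(K)=2^{n^{o(1)}}$ if and only if $e(K)\le n^{o(1)}$.

### 3.2. Nonsingular boundaries

The envelope number can often be found without computing any slice rank.

**Corollary 3.5.** *Let a patch $Y$ of $K$ lie in $\{F=0\}$, where $F$ is a form of degree $j\ge3$ whose gradient has no nonzero complex root. Then $e(Y)=n-2$. Consequently:*

(a) *$\mathcal{COP}_k$ is a minor of $C_K$ whenever $k\ge2$ and $k^a<n-2$.*

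(b) *If $n>5^a+2$, then neither $C_K$ nor $C_K^*$ is a spectrahedral shadow.*

*Proof.* Suppose that $e(Y)<n-2$, and take $p,A,\Sigma$ as in Definition 1.2. Then $\dim\Sigma\ge2$. So the complex projective variety
$$\{p':F(p')=0,\ Ap'\wedge\nabla F(p')=0\}$$
contains an irreducible curve through $p$. Since $\nabla F$ vanishes nowhere, on this curve $Ap'=\lambda\nabla F(p')$ for a regular section $\lambda$ of $\mathcal O(2-j)$. This line bundle has negative degree, so $\lambda=0$. That contradicts $Ap\ne0$. Theorem 2.5 and Corollary 2.6 give (a) and (b). ■

The corollary applies to the BP cones of Example 3.2(a) whenever $j\ge4$ and $\phi^j-\|p\|^j$ is nonsingular, as it is for general coefficients. For these cones, beyond one absolute dimension, no semidefinite relaxation of $C_{K_\phi}^*$ of any finite size is exact. The same holds for the cone $C^*_{\mathbb R_+\times K_\phi}$ used in [10], which projects onto $C^*_{K_\phi}$. The threshold does not depend on the degree of the norm.

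## 4. Conclusions

A smooth part of the boundary of a convex cone is either an envelope of quadrics with few parameters, or it forces a large copositive minor in the set-semidefinite cone. For smooth semialgebraic cones of arbitrary degree, the number of parameters gives both a membership test and a hardness reduction, with polynomially related exponents.

The results have three limits. We have not optimized the exponent $a$. Theorem 3.4 concerns the real-number model and gives no bound on the bit size of the stored constants or of the map $\mathcal A$. Finally, Corollary 2.6 is a necessary condition and not a classification: the orthant satisfies it without having a representable set-semidefinite cone for $n\ge5$. We do not know which smooth cones with envelope number one, such as cones of revolution, have an exact semidefinite reformulation.
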